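# When Ranks Run Out: Sharp Limits of Population Regret-Based Post-Training with Independent Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret-minimization fine-tuning (RMFT) repeatedly imitates a model's own lowest-regret trajectories. A recent analysis bounds its regret in terms of an uncontrolled transfer residual, and proves convergence to the best admissible policy in a one-round binary example. We determine how far that conclusion extends to contextual bandits with $T$ i.i.d. rounds and latent preferences, assuming a fixed scenario and exact population fitting over all memoryless policies. From a uniform policy on $K\ge3$ actions, and at a fixed elite fraction, the worst-case per-round excess regret after $j$ iterations is

$$\Theta\Big(\min\Big\{1,\ \frac{\sqrt T\log K}{j}+\sqrt{\frac KT}\Big\}\Big).$$

The upper bound does not require the selected behavior to be realizable. The lower bound holds for every fixed monotone weighting of exact regret ranks. Selecting within finite batches can be much worse, even with unlimited batches. When $T$ is a sufficiently large multiple of the batch size, we construct an instance whose regret falls nearly to zero and then rises nearly to $1/2$, the worst value of any policy. The construction uses exponentially small score differences. Gaussian score noise removes both this collapse and the factor $\sqrt K$.

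## 1 Introduction

Language-model agents can be post-trained without a teacher by generating trajectories, ranking them by regret, and imitating the best ones (Park et al., 2025). The evaluator that computes regret usually knows more than the agent. A trajectory can therefore be selected because its decisions were good or because it was lucky, and imitation reproduces only the decisions.

Anonymous (2026) separates these effects. Their Theorem 3.1 bounds deployed regret by a lower-tail mean of the initial regret law plus a geometrically weighted sum of transfer residuals. Their Proposition 4.2 solves a one-round binary model with noisy observations. In that model the residuals stay bounded away from zero, so the general bound diverges, although the policy converges to the best admissible rule. This leaves a question: *How close to the best admissible policy does RMFT get when the selected behavior cannot be reproduced?*

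We answer it for a $T$-round extension of their example, with arbitrary finite context and action sets and latent preferences redrawn in each round. As in the example, fitting is exact and ranges over all policies $\pi(a\mid x)$. There are three contributions.

First, suppose the best action initially has probability at least $p\le1/2$ in every context. We prove that elite selection has excess regret $O(\sqrt T\log(1/p)/j+1/\sqrt{pT})$ at every iteration $j$. The bound has no residual and does not depend on the number of contexts.

Second, both terms are necessary for every fixed monotone weighting of exact ranks. From a uniform initialization on $3\le K\le T$ actions, unlimited data and iterations can leave a cumulative excess regret of order $\sqrt{KT}$. This is the minimax order for a $K$-armed bandit learner with no offline training (Audibert & Bubeck, 2009).

Third, the population elite operator can misdescribe the long-run behavior of top-$k$-of-$L$ selection. When $T/L$ is large, there is an instance on which the former stays near the best policy, while the latter approaches the optimal regret and then converges to a worst policy.

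### 1.1 Related Work

#### 1.1.1 Imitation of Selected Trajectories

Paster et al. (2022) and Brandfonbrener et al. (2022) show that conditioning on good outcomes can fail in stochastic environments. Russo (2026) interprets success conditioning as policy improvement and shows that return thresholds can favor volatile actions. When the weights are the rewards themselves, iterated imitation converges to an optimal policy (Štrupl et al., 2022). Brun & Sun (2026) give explicit rates, including $\log(1/p)/j$ for one round, and Wang et al. (2026) treat incomplete fitting. These convergence results concern a fixed objective. Rank weights change with the policy, and our lower bounds show that convergence to the optimum then fails. Chen et al. (2026) obtain oscillations from cyclic preferences in iterated alignment. Our example converges, and all its comparisons come from one additive score.

#### 1.1.2 Theory of Rank-Based Selection

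Elite imitation is a form of the cross-entropy method (Rubinstein, 1999), and we use the rank weights of Ollivier et al. (2017). The closest general guarantee is due to Akimoto & Ollivier (2013): under truncation selection, the selected quantile improves monotonically. This gives neither a rate nor a comparison with the best policy. We use it, with the argument of Dayan & Hinton (1997), to pass from one good iterate to all later ones.

Approximate linearity of truncation selection is classical in quantitative genetics (Kimura & Crow, 1978). Under a normal approximation it gives a square-root convergence time on the OneMax problem (Mühlenbein & Schlierkamp-Voosen, 1993). Matulef et al. (2010) prove a related fact for regular Boolean halfspaces. We need a version that is uniform over all bounded laws, and we prove it by Esseen-type smoothing. The resulting update resembles natural policy gradient with an inexact critic (Agarwal et al., 2021), but its error is controlled only under the current policy. Our cascade borrows its exponentially separated scales from domino convergence (Thierens et al., 1998).

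## 2 Decision policies and rank-based selection

### 2.1 Contextual Bandits with Latent Preferences

Fix one scenario, with finite context and action sets. The pairs $(X_t,\mu_t)$, $t\le T$, are i.i.d., where $X_t$ is a context and $\mu_t\in[0,1]^{\mathcal A}$ is a vector of mean rewards. The agent sees $X_t$ and draws $A_t\sim\pi(\cdot\mid X_t)$. The evaluator also sees $\mu_t$ and records

$$R_t=\max_a\mu_t(a)-\mu_t(A_t),\qquad S=\sum_{t=1}^TR_t .$$

Let $m(x,a)$ be the expected regret of action $a$ in context $x$, and let $a^*(x)$ minimize it. Past rounds carry no information about $\mu_t$. The smallest per-round regret of any admissible policy, with or without memory, is therefore $r^*=\mathbb E\,m(X_1,a^*(X_1))$.

An instance consists of this environment and an initial policy $\pi_0$. It is *$p$-accessible* if $\pi_0(a^*(x)\mid x)\ge p$ for every $x$. A uniform policy on $K$ actions gives $p=1/K$.

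Fresh latent preferences also appear in the recommendation experiment of Anonymous (2026). Their binary example is a case of our model with $T=1$, because its symmetry makes scenario-wise and pooled selection agree. Scenarios identified in the prompt can be treated separately. Our upper bounds do not cover hidden parameters that persist across rounds.

### 2.2 Rank weights and population imitation

The *randomized rank* of a variable $Y$ with CDF $F$ is $U=F(Y^-)+V(F(Y)-F(Y^-))$, where $V$ is independent and uniform. It is uniform on $[0,1]$.

A *rank weight* is a nonincreasing function $w:[0,1]\to[0,1]$ that is not constant on $(0,1)$. A trajectory receives weight $W=w(U)$, where $U$ is the randomized rank of $S$ under the current policy. For a measure $\omega$ on $(0,1)$ of mass at most one, we can write

$$w(u)=w(1^-)+\int\mathbf 1\{u\le v\}\,\omega(dv)\quad\text{a.e.},\qquad \alpha=\int_0^1w,\qquad \chi=\int\min\{v,1-v\}\,\omega(dv)>0. \tag{1}$$

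Two cases are central.

- **Elite selection** has $w(u)=\mathbf 1\{u<\alpha\}$. This is the operator $\mathsf T_\alpha$ of Anonymous (2026).
- **Top-$k$-of-$L$ selection**, with $1\le k<L$ and uniform tie-breaking, has $w(u)=\mathbb P(\mathrm{Bin}(L-1,u)<k)$. Here $\omega$ is the $\mathrm{Beta}(k,L-k)$ law, $\alpha=k/L$, and $\chi\ge\int v(1-v)\,\omega(dv)\ge\frac23\alpha(1-\alpha)$.

Population imitation maximizes $\mathbb E_{\pi_j}[W\sum_t\log\pi(A_t\mid X_t)]$ over all policies $\pi(a\mid x)$. For top-$k$-of-$L$ selection, this corresponds to unlimited batches of size $L$. Since rounds are exchangeable, the update is

$$\pi_{j+1}(a\mid x)=\pi_j(a\mid x)\frac{f_j(x,a)}{\bar f_j(x)},\qquad f_j(x,a)=\mathbb E_{\pi_j}[W\mid X_1=x,A_1=a], \tag{2}$$

where $\bar f_j(x)=\sum_a\pi_j(a\mid x)f_j(x,a)$. Contexts with $\bar f_j(x)=0$ are left unchanged. We write $r_j=\mathbb E_{\pi_j}R_1$.

## 3 From rank selection to deployed regret

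This section bounds $r_j-r^*$ without comparing the deployed and selected regret laws. Proofs are in Appendix A.

The first result shows that the expected weight of a trajectory is nearly linear in the regret of any one round. It requires no density or lattice condition.

**Lemma 3.1 (Linearization of rank selection).** *Let $R_1,\dots,R_T\in[0,1]$ be i.i.d. with mean $r$ and $s^2=\operatorname{Var}S\ge1$. Write*

$$g(y)=\mathbb E[W\mid R_1=y]=\alpha-b(y-r)+e(y),$$

*where $e(R_1)$ is orthogonal to $1$ and $R_1$. For an absolute constant $C_0\ge1$,*

$$|g-\alpha|\le\frac{C_0}s,\qquad \frac{\chi}{4s}\le b\le\frac1{2s},\qquad \|e(R_1)\|_2\le\frac{C_0}{s\sqrt T}.$$

In regret units, the error $e/b$ thus has root mean square $O(T^{-1/2})$ under the current policy. It can still be large on rarely played actions. Controlling its effect on the best action leads to the rate

$$\mathcal B(T,p,j)=\min\Big\{1,\ \frac{\sqrt T\log(1/p)}j+\frac1{\sqrt{pT}}\Big\}.$$

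**Theorem 3.1 (Regret without a transfer residual).** *Let $T,j\ge1$ and $0<p\le1/2$. On every $p$-accessible instance, the iterates (2) satisfy the following.*

*(a) For every rank weight, $\min_{i\le j}r_i-r^*\le C\,\mathcal B(T,p,j)$, where $C$ depends only on $\alpha$ and a lower bound on $\chi$.*

*(b) For elite selection, $r_j-r^*\le C_\alpha\,\mathcal B(T,p,j)$.*

**Comparison with lower-tail accessibility.** The first term in Theorem 3.1 of Anonymous (2026) is the mean of $S/T$ under the law $Q$ that retains the best $\alpha^j$ fraction of initial trajectories. Jensen's inequality and Hoeffding's lemma give $\exp(\lambda\,\mathbb E_Q[Tr_0-S])\le\alpha^{-j}e^{\lambda^2T/8}$ for $\lambda>0$. Optimizing $\lambda$ shows that this term is at least

$$r_0-\sqrt{j\log(1/\alpha)/(2T)}.$$

Even with zero residuals, their bound needs $\Omega(T)$ iterations to certify a constant improvement. For fixed $p$ and large $T$, Theorem 3.1 reaches any fixed accuracy in $O(\sqrt T)$ iterations. The deployed policy can therefore improve much faster than the ideal reference law, because it combines good decisions from different trajectories.

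## 4 Limits of exact ranking

This section shows that Theorem 3.1 is sharp and that part (b) fails for finite batches. Proofs are in Appendices B and C.

### 4.1 A matching lower bound

**Theorem 4.1 (Lower bound for every rank weight).** *For every rank weight $w$ there is $c_w>0$ with the following property. For all $T,j\ge1$ and $0<p\le1/2$, some $p$-accessible instance with one context and three actions satisfies*

$$\min_{i\le j}r_i-r^*\ge c_w\,\mathcal B(T,p,j).$$

*There is also such an instance, independent of $j$, with $\inf_{i\ge0}r_i-r^*\ge c_w\min\{1,(pT)^{-1/2}\}$. For $p=1/K$ with $K\ge3$, both statements also hold with $K$ actions and a uniform initial policy.*

For elite selection, Theorems 3.1 and 4.1 determine the worst-case excess regret at every horizon, accessibility level and iteration, up to factors depending on $\alpha$.

The floor comes from near-ties. In the construction, regret is an integer mistake count plus a tiny charge for each use of the best action. The charge has little effect on expected regret, but it decides the order of trajectories with equal counts. This is enough to cancel an advantage of order $1/\sqrt{pT}$.

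### 4.2 Collapse under finite batches

When the charges have different scales in different contexts, they can eliminate the best action one context at a time.

**Theorem 4.2 (Near-optimal regret followed by convergence to a worst policy).** *For $\alpha\in(0,1)$ and $\varepsilon\in(0,1/4]$ there is $C=C(\alpha,\varepsilon)$ with the following property. If $k/L=\alpha$ and $T\ge CL$, there is an instance with three actions, $T^2$ contexts, a uniform initial policy and $r^*\le\varepsilon$ on which top-$k$-of-$L$ population imitation satisfies*

$$\min_{i\le T}r_i\le\varepsilon+\frac C{\sqrt T},\qquad \lim_{j\to\infty}r_j=\max_\pi\mathbb E_\pi R_1\ge\frac12-\varepsilon .$$

*On the same instance, elite selection with the same $\alpha$ has $r_j\le\varepsilon+C/\sqrt T$ for every $j\ge T$.*

The best action starts with probability $1/3$, an admissible policy nearly matches the oracle, and scoring and fitting are exact. The limiting regret nevertheless exceeds the initial regret. The theorem concerns a worst case: it uses exponentially small score differences and does not assert that the collapse is fast.

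### 4.3 Noisy scores

Theorem 3.2 of Anonymous (2026) counts score noise as a source of error. At the right scale, it removes both obstructions above.

**Proposition 4.1 (Perturbed ranking).** *Rank trajectories by $S+\sqrt T\xi$, with independent $\xi\sim N(0,1)$. For every rank weight, every $p$-accessible instance and every $j\ge1$,*

$$r_j-r^*\le\frac8\chi\Big(\frac{\sqrt T\,(1+\log(1/p))}j+\frac1{\sqrt T}\Big).$$

## 5 Conclusion

With independent rounds and exact memoryless imitation in a fixed scenario, the worst-case performance of elite RMFT is governed by the initial probability of a single good decision. Realizability of the selected trajectories is unnecessary. Exact ranking leaves a sharp floor of order $\min\{1,(pT)^{-1/2}\}$, and finite batches can eventually undo all progress. The long-run behavior for batches much larger than $T$, and the corresponding rates for persistent hidden parameters, are not settled here.

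# Supplementary Material

Appendix A proves the upper bound, Appendix B gives the constructions, and Appendix C treats noisy scores. Unnumbered constants $c,C$ may change between lines.

For the current score CDF $F$, define

$$G(y)=\int_0^1w\big(F(y^-)+v(F(y)-F(y^-))\big)\,dv.$$

This is the expected weight of a trajectory with score $y$. It is nonincreasing and takes values in $[0,1]$.

## A Proofs of the upper bounds

### A.1 A covariance inequality

**Lemma A.1.** *Let $Y$ be integrable, with randomized rank $U$. For $v\in[0,1]$,*

$$-\operatorname{Cov}(\mathbf 1\{U\le v\},Y)\ge\tfrac12\min\{v,1-v\}\,\mathbb E|Y-\mathbb EY|.$$

*Hence $-\operatorname{Cov}(w(U),Y)\ge\frac\chi2\mathbb E|Y-\mathbb EY|$. If $Y$ is a sum of independent $[0,1]$ variables and has variance $V$, then $\mathbb E|Y-\mathbb EY|\ge V/\sqrt{3V+1}$.*

*Proof.* The left side equals $\int_0^v(\mathbb EY-F^{-1}(u))\,du$. This function of $v$ is concave, vanishes at both endpoints, and has maximum $\frac12\mathbb E|Y-\mathbb EY|$. The first claim follows, and (1) gives the second. For the third, let $Z=Y-\mathbb EY$. Then $\mathbb EZ^4\le3V^2+V$, and Hölder's inequality gives $V^3\le(\mathbb E|Z|)^2\,\mathbb EZ^4$. □

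### A.2 Proof of the linearization lemma

**The slope.** By exchangeability, $b=-\operatorname{Cov}(W,S)/s^2$. Cauchy–Schwarz gives $b\le1/(2s)$. Lemma A.1 and $s\ge1$ give $b\ge\chi/(4s)$.

**The uniform bound.** Put $Y=R_1-r$, $\sigma^2=s^2/T$ and $\varphi(\theta)=\mathbb Ee^{i\theta Y}$. Since $\sigma^2\le1/4$, we have $T\ge4$. Apply $\cos y\le1-y^2/3$, valid on $[-1,1]$, to the difference of two independent copies of $Y$. For $|\theta|\le1$ this gives $|\varphi(\theta)|^2\le1-2\sigma^2\theta^2/3$, and hence

$$|\varphi(\theta)|^{T-2}\le e^{-s^2\theta^2/6}. \tag{3}$$

We use the kernel

$$\Psi(y)=\int_{-1}^1(1-|\theta|)^2e^{i\theta y}\,d\theta=\frac{4(y-\sin y)}{y^3}\ge\frac c{1+y^2}.$$

Let $S'=S-R_1$. By (3), both $\mathbb E\Psi(S-z)$ and $\mathbb E\Psi(S'-z)$ are at most $C/s$ for every real $z$. In particular, $S'$ lies in any given unit interval with probability at most $C/s$.

The function $G$ is a mixture of indicators of left half-lines, allowing $\emptyset$ and $\mathbb R$. Since $g(y)=\mathbb EG(y+S')$, we obtain $g(0)-g(1)\le C/s$. As $g$ is monotone and $\mathbb Eg(R_1)=\alpha$, it follows that $|g-\alpha|\le C/s$.

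**The nonlinear part.** We may assume $\|e(R_1)\|_2>0$. Set $h=e/\|e(R_1)\|_2$ and $H=T^{-1/2}\sum_th(R_t)$. Then $\mathbb EH=0$ and

$$\|e(R_1)\|_2=\mathbb E[g(R_1)h(R_1)]=T^{-1/2}\,\mathbb E[HG(S)].$$

It therefore suffices to show that $|\mathbb E[H\mathbf 1\{S\le z\}]|\le C/s$ for every $z$, and likewise with $S<z$.

Let $\psi(\theta)=\mathbb E[h(R_1)e^{i\theta Y}]$. Since $h(R_1)$ is orthogonal to $1$ and $Y$, and $|Y|\le1$, Taylor's theorem and Cauchy–Schwarz give both $|\psi(\theta)|\le\sigma|\theta|$ and $|\psi(\theta)|\le\sigma\theta^2/2$. For $|\theta|\le1$, independence and (3) now yield

$$|\mathbb E[He^{i\theta S}]|=\sqrt T|\psi||\varphi|^{T-1}\le s\theta^2e^{-s^2\theta^2/6}, \tag{4}$$

$$|\mathbb E[H^2e^{i\theta S}]|\le|\varphi|^{T-1}+T|\psi|^2|\varphi|^{T-2}\le(1+s^2\theta^2)e^{-s^2\theta^2/6}. \tag{5}$$

Let $\Xi$ have density proportional to $(\sin(y/4)/y)^4$. Its characteristic function $\varphi_\Xi$ vanishes outside $[-1,1]$, so Fourier inversion gives

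$$\Gamma(y):=\mathbb P(y+\Xi\le0)=\frac12-\frac1{2\pi}\int_{-1}^1\varphi_\Xi(\theta)\frac{\sin\theta y}\theta\,d\theta .$$

By (4),

$$|\mathbb E[H\Gamma(S-z)]|\le s\int|\theta|e^{-s^2\theta^2/6}\,d\theta\le C/s.$$

Both $\mathbf 1\{y\le0\}$ and $\mathbf 1\{y<0\}$ differ from $\Gamma(y)$ by at most $\mathbb P(|\Xi|\ge|y|)\le C\Psi(y)$. The remaining error is thus at most a constant times

$$\mathbb E[|H|\Psi(S-z)]\le\big(\mathbb E\Psi(S-z)\big)^{1/2}\big(\mathbb E[H^2\Psi(S-z)]\big)^{1/2}\le C/s,$$

where the second factor is bounded by integrating (5). All constants are absolute. □

### A.3 Proof of Theorem 3.1(a)

Let $s_i,b_i,e_i$ be the quantities of Lemma 3.1 under $\pi_i$. Put $s_*=2C_0/\alpha$, $\eta_i=b_i/\alpha$ and $\Lambda_i=\sum_{l<i}\eta_l$. Let $J$ be the first index at which

$$s_J<s_*,\qquad\text{or}\qquad\Lambda_J\ge\sqrt T,\qquad\text{or}\qquad J=j.$$

We bound $r_J-r^*$. For $i<J$, the lemma and $s_i\le\sqrt T/2$ give

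$$\bar f_i(x)\in[\alpha/2,3\alpha/2],\qquad \frac{\chi}{2\alpha\sqrt T}\le\eta_i\le\frac14 .$$

In particular, $\Lambda_J\le2\sqrt T$.

**One step in one context.** Fix $x$ and suppress it from the notation. Let $\bar m_i=\sum_a\pi_i(a)m(a)$. Since $f_i(a)=\mathbb E[g_i(R_1)\mid x,a]$, the update is

$$\pi_{i+1}(a)=\pi_i(a)\big[1-\beta_i\big(m(a)-\bar m_i+\epsilon_i(a)\big)\big],$$

where $\beta_i=b_i/\bar f_i\in[2\eta_i/3,2\eta_i]$ and

$$\epsilon_i(a)=\big(\mathbb E[e_i(R_1)\mid x]-\mathbb E[e_i(R_1)\mid x,a]\big)/b_i.$$

Put $v_i=\sum_a\pi_i(a)\epsilon_i(a)^2$. Averaging over contexts and using the lemma,

$$\mathbb E_xv_i\le\zeta^2,\qquad\zeta=\frac{4C_0}{\chi\sqrt T}.$$

Let $\gamma_i=\bar m_i-m(a^*)$, so that $r_i-r^*=\mathbb E_x\gamma_i$. Completing the square gives

$$\gamma_{i+1}-\gamma_i=-\beta_i\big(\operatorname{Var}_{\pi_i}m+\operatorname{Cov}_{\pi_i}(m,\epsilon_i)\big)\le\beta_iv_i/4\le\eta_iv_i/2.$$

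With $\gamma_{\min}(x)=\min_{i\le J}\gamma_i(x)$, it follows that

$$r_J-r^*\le\mathbb E_x\gamma_{\min}+\Lambda_J\zeta^2/2\le\mathbb E_x\gamma_{\min}+C/\sqrt T. \tag{6}$$

**Survival of the best action.** Fix $z\in(0,1]$ and let $p_i=\pi_i(a^*)$. We have

$$p_i|\epsilon_i(a^*)|\le\sqrt{p_iv_i}\le p_iz/2+v_i/(2z).$$

On contexts with $\gamma_{\min}\ge z$, the update therefore gives

$$p_{i+1}\ge(1+\eta_iz/3)\,p_i-\eta_iv_i/z\qquad(i<J).$$

Define $\Pi_i=\prod_{l<i}(1+\eta_lz/3)$, which does not depend on $x$. On these contexts,

$$p_J/\Pi_J\ge p-E_z,\qquad E_z=\sum_{i<J}\frac{\eta_iv_i}{z\,\Pi_{i+1}}.$$

The sum $\sum_{i<J}\eta_i/\Pi_{i+1}=(3/z)\sum_{i<J}(\Pi_i^{-1}-\Pi_{i+1}^{-1})$ is at most $3/z$. Hence $\mathbb E_xE_z\le3\zeta^2/z^2$. By Markov's inequality, outside a set of contexts of probability at most $6\zeta^2/(pz^2)$,

$$\gamma_{\min}\ge z\quad\Longrightarrow\quad p_J\ge\frac p2\,\Pi_J\ge\frac p2\,e^{z\Lambda_J/6}. \tag{7}$$

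**The stopping cases.** Suppose first that $s_J<s_*$. When $\gamma_{\min}\ge z$ and (7) applies,

$$\operatorname{Var}_{\pi_J}m\ge p_J\gamma_J^2\ge pz^2/2.$$

The average of this variance over contexts is at most $\operatorname{Var}R_1\le s_*^2/T$. A second use of Markov's inequality gives

$$\mathbb P_x(\gamma_{\min}\ge z)\le\frac C{pTz^2}. \tag{8}$$

Otherwise, $\Lambda_J\ge\min\{\sqrt T,\ \chi j/(2\alpha\sqrt T)\}$. The conclusion of (7) is impossible when $z>6\log(2/p)/\Lambda_J$, so (8) holds for all such $z$.

In either case, integrating over $z$ and using $\int_0^\infty\min\{1,A/z^2\}\,dz=2\sqrt A$ gives

$$\mathbb E_x\gamma_{\min}\le C\Big(\frac{\sqrt T\log(2/p)}j+\frac{\log(2/p)}{\sqrt T}+\frac1{\sqrt{pT}}\Big).$$

Finally, $\log(2/p)\le2\log(1/p)\le2/\sqrt p$. Combining this with (6) and $r_J-r^*\le1$ proves part (a). □

### A.4 Proof of Theorem 3.1(b)

Let $Q_i$ be the elite trajectory law under $\pi_i$, and let $c_i$ be the $\alpha$-quantile of $S$ under $\pi_i$. We first recall why $c_{i+1}\le c_i$ (Akimoto & Ollivier, 2013). A change of measure, Jensen's inequality and the optimality of $\pi_{i+1}$ give

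$$\mathbb E_{\pi_{i+1}}G_i(S)\ge\alpha\,\mathbb E_{Q_i}\prod_t\frac{\pi_{i+1}(A_t\mid X_t)}{\pi_i(A_t\mid X_t)}\ge\alpha\exp\Big(\mathbb E_{Q_i}\sum_t\log\frac{\pi_{i+1}(A_t\mid X_t)}{\pi_i(A_t\mid X_t)}\Big)\ge\alpha.$$

Since $G_i(S)\le\mathbf 1\{S\le c_i\}$, this proves $c_{i+1}\le c_i$.

Chebyshev's inequality gives $|c_i-Tr_i|\le s_i/\sqrt{\min\{\alpha,1-\alpha\}}$. For every $i\le j$, we conclude that

$$r_j\le r_i+\frac1{\sqrt{T\min\{\alpha,1-\alpha\}}}.$$

Part (a) completes the proof. □

## B Proofs of the lower bounds

### B.1 A family of instances

Choose $0<q_0<q_1\le1/2$ and put $\Delta=q_1-q_0$. Take $0<\delta\le\min\{\Delta/2,1/(T+1)\}$. The context is uniform on $\{1,\dots,n\}$. Independently of it, each round draws bits $B^0,B^1,B^2$ with means $q_0,q_1,q_1$, coupled so that $B^1B^2=0$. In context $x$, set

$$\mu(0)=1-\frac{B^0+\delta^x}{1+\delta},\qquad\mu(a)=1-\frac{B^a}{1+\delta}\quad(a=1,2).$$

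The largest mean is always one, so the displayed fractions are the regrets. Action $0$ is best in every context, with an advantage of at least $(\Delta-\delta)/(1+\delta)\ge\Delta/3$. To obtain $K$ actions, add copies of action $2$. This changes none of the arguments.

Let $N$ be the sum of the bits of the chosen actions, and let $M_x$ count the uses of action $0$ in context $x$. Then

$$(1+\delta)S=N+\sum_x\delta^xM_x.$$

Because $T\delta<1$, scores are ordered lexicographically by $(N,M_1,\dots,M_n)$. If the current policy plays action $0$ with overall probability $\rho$, then $N\sim\mathrm{Bin}(T,q)$ with $q=q_1-\rho\Delta$.

Write $P_\ell$ and $F_q(\ell)$ for the mass function and CDF of $N$, and $P'_\ell$ for the mass function of $\mathrm{Bin}(T-1,q)$. Given $N=\ell$, the rank $U$ is uniform on $I_\ell=(F_q(\ell-1),F_q(\ell)]$. We use the standard identities

$$P_\ell=(1-q)P'_\ell+qP'_{\ell-1},\qquad\partial_qF_q(\ell)=-TP'_\ell, \tag{9}$$

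and the bounds

$$\frac{\min\{F_q(\ell),1-F_q(\ell)\}}{3\sqrt T}\le P'_\ell\le\frac{C_1}{\sqrt T},\qquad|P'_\ell-P'_{\ell-1}|\le\frac{C_1}T. \tag{10}$$

Here $C_1\ge1$ depends only on a positive lower bound for $q$. The two upper bounds follow by Fourier inversion from $|1-q+qe^{i\theta}|\le e^{-2q(1-q)\theta^2/\pi^2}$ on $[-\pi,\pi]$. The lower bound follows from Lemma A.1 and the identity $-\operatorname{Cov}(\mathbf 1\{N\le\ell\},N)=Tq(1-q)P'_\ell$.

### B.2 The strength of selection among near-ties

Define

$$D(q)=\int\min_{\ell\in\mathbb Z}|v-F_q(\ell)|\,\omega(dv).$$

This measures how deeply the selection thresholds cut into the atoms of $N$.

**Lemma B.1 (One-step drift).** *Let $n=1$, $q_0\ge1/4$ and $\Delta\le1/16$. One update takes $\rho$ to a value $\rho'$ with $\rho'-\rho\le2\rho\Delta/(\alpha\sqrt T)$. If $\rho\le1/2$, then*

$$\rho'-\rho\le\frac\rho\alpha\Big(\frac{2\Delta}{\sqrt T}-\frac{D(q)}{8\sqrt{1+\rho T}}\Big).$$

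*Proof.* Write $M=M_1$. By (2),

$$\alpha T(\rho'-\rho)=\operatorname{Cov}(W,M)=\operatorname{Cov}(W,\mathbb E[M\mid N])+\mathbb E\operatorname{Cov}(W,M\mid N).$$

Given $N=\ell$, the count $M$ is the sum of independent $\mathrm{Bin}(\ell,\rho q_0/q)$ and $\mathrm{Bin}(T-\ell,\rho(1-q_0)/(1-q))$ variables. Thus $\mathbb E[M\mid N]$ is affine in $N$, with slope $-\rho(1-\rho)\Delta/(q(1-q))$. Since $|\operatorname{Cov}(W,N)|\le\frac12\sqrt{Tq(1-q)}$, the first term is at most $2\rho\Delta\sqrt T$.

For the second term, use (1) and fix a threshold $v\in I_\ell$. The indicator $\mathbf 1\{U\le v\}$ is constant given $N$, unless $N=\ell$. Given $N=\ell$, the variable $(U-F_q(\ell-1))/P_\ell$ is the randomized rank of $M$. By Lemma A.1, this threshold contributes at most

$$-\frac12\min_{\ell'}|v-F_q(\ell')|\,\frac{V_\ell}{\sqrt{3V_\ell+1}},\qquad V_\ell=\operatorname{Var}(M\mid N=\ell).$$

This is nonpositive, which proves the first claim. If $\rho\le1/2$, both binomial parameters lie in $[3\rho/4,9/16]$, so $V_\ell\ge\rho T/4$. The last fraction is then at least $\rho T/(4\sqrt{1+\rho T})$. Integrating against $\omega$ proves the second claim. □

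The quantity $D(q)$ can vanish, so the binomial parameter must be chosen with care.

**Lemma B.2 (Choice of parameter).** *There is $c_1=c_1(w)>0$ such that, for every $T$, some $q^*\in[5/16,3/8]$ satisfies $D(q)\ge c_1/\sqrt T$ whenever $|q-q^*|\le c_1/T$.*

*Proof.* Choose $u>0$ with $\omega([u,1-u])>0$, and take $C_1$ valid for $q\in[1/4,1/2]$. Put

$$\kappa=u/6,\qquad y=\kappa/(16C_1),\qquad\tau=\kappa y/2.$$

Consider the grids $\{F_q(\ell):\ell\in\mathbb Z\}$ at $q=3/8$ and at $q=3/8-y/T$. We claim that every $v\in[u,1-u]$ is at distance at least $\tau/\sqrt T$ from one of them.

Suppose $|v-F_{3/8}(\ell)|<\tau/\sqrt T$. As $q$ decreases by $y/T$, (9) and (10) show that each grid point rises by at most $\kappa/(16\sqrt T)$. The point $F_q(\ell)$ therefore stays in $[u/2,1-u/2]$, where $P'_\ell\ge\kappa/\sqrt T$. It rises by at least $2\tau/\sqrt T$ and ends above $v+\tau/\sqrt T$.

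Its predecessor starts $P_\ell\ge\kappa/(2\sqrt T)$ lower. It ends below

$$v+(\tau-\kappa/2+\kappa/16)/\sqrt T\le v-\tau/\sqrt T.$$

This proves the claim. One of the two parameters consequently has $D\ge\tau\,\omega([u,1-u])/(2\sqrt T)$. By (9) and (10), $D$ is $C_1\sqrt T$-Lipschitz on $[1/4,1/2]$, so a sufficiently small $c_1$ works. □

### B.3 Proof of Theorem 4.1

Take $n=1$ and $\rho_0=p$. At every iteration, $r_i-r^*\ge(1-\rho_i)\Delta/3$.

**The floor.** Set

$$c_2=\min\Big\{\frac1{16},\frac{c_1}{16},\sqrt{\frac{\alpha c_1}2}\Big\},\qquad\Delta=\frac{c_2}{\sqrt{1+pT}},\qquad q_1=q^*+p\Delta,\qquad q_0=q_1-\Delta .$$

Then $q_0,q_1\in[1/4,1/2]$, and at iteration $i$ we have $q=q^*+(p-\rho_i)\Delta$. We show by induction that $\rho_i\le p$.

If $(p-\rho_i)\Delta\le c_1/T$, then $D(q)\ge c_1/\sqrt T$ by Lemma B.2. The second bound of Lemma B.1 gives $\rho_{i+1}\le\rho_i$. Otherwise, its first bound and $p\Delta^2\le c_2^2/T$ give

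$$\rho_{i+1}-\rho_i\le\frac{2p\Delta}{\alpha\sqrt T}\le\frac{c_1}{T\Delta}<p-\rho_i .$$

Hence $r_i-r^*\ge\Delta/6\ge c\min\{1,(pT)^{-1/2}\}$ for all $i$.

**The iteration term.** Now take $q_1=1/2$ and

$$\Delta=\min\Big\{\frac1{16},\frac{\alpha\sqrt T\log(1/p)}{4j}\Big\}.$$

For $i\le j$, Lemma B.1 gives $\rho_i\le p\exp(2j\Delta/(\alpha\sqrt T))\le\sqrt p$. Thus $r_i-r^*\ge(1-2^{-1/2})\Delta/3$.

Whichever of the two instances gives the larger bound proves the claim involving $\mathcal B(T,p,j)$. □

### B.4 Proof of Theorem 4.2

Take $n=T^2$, $q_0=\varepsilon/2$, $q_1=1/2$ and $\delta=\min\{\varepsilon/2,1/(T+1)\}$. Constants in this subsection depend only on $\alpha$ and $\varepsilon$, and we may assume $T\ge4$.

We have $r^*\le\varepsilon$. The largest regret of any policy is $1/(2(1+\delta))\ge1/2-\varepsilon$, attained by never playing action $0$. Both upper bounds in the theorem follow from Theorem 3.1 with $p=1/3$, since $\chi\ge\frac23\alpha(1-\alpha)$ for every $L$. It remains to show that $\pi_j(0\mid x)\to0$ for every $x$.

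**Lemma B.3.** *Let $T\ge CL$ with $C$ sufficiently large. If the current policy has full support and $\sum_{x'\le x}\pi(0\mid x')\le2$, then*

$$f(x,1)=f(x,2)\ge f(x,0)+c/\sqrt T.$$

*Proof.* The function $-w'$ is the $\mathrm{Beta}(k,L-k)$ density. It is unimodal, and Stirling's formula bounds its maximum by $C\sqrt L$. Hence

$$\|w'\|_\infty+\int_0^1|w''|\le C\sqrt L. \tag{11}$$

Put $w_\ell=w(F_q(\ell))$ and $\Omega_\ell=w_{\ell-1}-w_\ell=\omega(I_\ell)$. Let $\bar w_\ell=\mathbb E[W\mid N=\ell]$, which is the average of $w$ on $I_\ell$. Let $N'$ be the bit sum of rounds $2,\dots,T$.

*Action 1.* Suppose the first round plays action $1$ with bit $\beta$, and condition on $N'$. Replace that round by a draw from the current policy conditioned on having bit $\beta$. This preserves $N$ and can only increase the counts $M_{x'}$, so it cannot increase $G(S)$. By exchangeability, the expected weight after replacement is $\bar w_{N'+\beta}$. Therefore

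$$f(x,1)\ge\sum_{\ell=0}^{T-1}P'_\ell\,\frac{\bar w_\ell+\bar w_{\ell+1}}2 .$$

The trapezoid rule gives $|\bar w_\ell-(w_{\ell-1}+w_\ell)/2|\le P_\ell\int_{I_\ell}|w''|$. Using (9)–(11),

$$f(x,1)\ge\sum_\ell P'_\ell w_\ell+\frac14\sum_\ell P'_\ell(\Omega_\ell-\Omega_{\ell+1})-\frac{C\sqrt L}T.$$

The middle sum equals $\sum_\ell(P'_\ell-P'_{\ell-1})\Omega_\ell$, which is at least $-C_1/T$. Thus

$$f(x,1)\ge\sum_\ell P'_\ell w_\ell-\frac{C\sqrt L}T. \tag{12}$$

*Action 0.* Under the current policy and conditional on its bit, a round plays action $0$ in a context $x'\le x$ with probability at most

$$\frac2{T^2}\max\Big\{\frac{q_0}q,\frac{1-q_0}{1-q}\Big\}\le\frac4{T^2}.$$

Consequently, $\mathbb P(M_1=\dots=M_x=0\mid N=\ell)\ge1-4/T$ for every $\ell$. A trajectory with $N=\ell$ and $M_x\ge1$ scores worse than all of these trajectories. Its rank is at least $F_q(\ell)-4P_\ell/T$, so by (11) its weight is at most $w_\ell+C\sqrt L/T$. Averaging over $N'$ and $B^0$ gives

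$$f(x,0)\le\sum_\ell P'_\ell w_\ell-q_0\sum_\ell P'_\ell\,\Omega_{\ell+1}+\frac{C\sqrt L}T. \tag{13}$$

*Comparison.* Every $v\in I_{\ell+1}$ is within $C_1/\sqrt T$ of $F_q(\ell)$. The lower bound in (10) therefore implies

$$\sum_{\ell=-1}^{T-1}P'_\ell\,\Omega_{\ell+1}\ge\frac{\chi-C_1/\sqrt T}{3\sqrt T}.$$

Subtracting (13) from (12) yields

$$f(x,1)-f(x,0)\ge\frac{q_0\chi}{3\sqrt T}-\frac{C\sqrt L}T.$$

This is at least $c/\sqrt T$ when $T/L$ is sufficiently large. Actions $1$ and $2$ have the same regret law, so $f(x,1)=f(x,2)$. □

Since $w>0$ on $[0,1)$, every iterate has full support. We now use induction on $x$. Suppose $\pi_j(0\mid x')\to0$ for all $x'<x$, which is vacuous for $x=1$. The hypothesis of Lemma B.3 then holds at $x$ for all sufficiently large $j$. From that time on, (2) and $f\le1$ show that each update multiplies $\pi_j(0\mid x)/\pi_j(1\mid x)$ by at most $1-c/\sqrt T$. Hence $\pi_j(0\mid x)\to0$.

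There are finitely many contexts, and actions $1$ and $2$ keep equal probabilities. The policy therefore converges to the uniform policy on $\{1,2\}$, and $r_j\to1/(2(1+\delta))$. □

## C Proof of the bound for noisy scores

Let $G$ now refer to the noisy score, and put $g(y)=\mathbb EG(y+R_2+\dots+R_T+\sqrt T\xi)$. Differentiating the Gaussian density gives

$$g'=T^{-1/2}\,\mathbb E[G\xi]\le0,\qquad|g''|=T^{-1}\,|\mathbb E[G(\xi^2-1)]|\le1/T.$$

Let $b=\max_{[0,1]}|g'|$. By Lemma A.1 and Jensen's inequality,

$$\frac\chi2\sqrt{\frac{2T}\pi}\le-\operatorname{Cov}(W,S+\sqrt T\xi)=-T\operatorname{Cov}(g(R_1),R_1)-T\,\mathbb Eg'(R_1)\le\frac{5Tb}4 .$$

Thus $b\ge\chi/(4\sqrt T)$ under every policy.

The function $g(y)+by$ varies by at most $1/T$ on $[0,1]$. Set $z_0=8/(\chi\sqrt T)$. If $m(x,a)-m(x,a^*)\ge z\ge z_0$, then

$$f(x,a^*)-f(x,a)\ge bz-\frac1T\ge\frac{\chi z}{8\sqrt T}.$$

Since $f\le1$, each update multiplies $\pi(a\mid x)/\pi(a^*\mid x)$ by at most $e^{-\chi z/(8\sqrt T)}$. After $j$ updates, all such actions together have probability at most $p^{-1}e^{-\chi jz/(8\sqrt T)}$. Integrating over $z$ gives

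$$r_j-r^*\le z_0+\int_0^\infty\min\big\{1,\ p^{-1}e^{-\chi jz/(8\sqrt T)}\big\}\,dz=\frac8\chi\Big(\frac1{\sqrt T}+\frac{\sqrt T\,(1+\log(1/p))}j\Big),$$

which proves Proposition 4.1. □
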